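# The Number of Labels Left by Dominance Tests for the Minimum-Cost Norm Path

Claude

*Autonomous unpublished manuscript*

Labeling algorithms for the path with minimum Euclidean cost norm, in a network with $k$ criteria, usually discard a label by comparing it with one other label. In this work, tests that compare a label with $q$ others at once, up to a relative error $\varepsilon$, are considered. For fixed $k$ and $\varepsilon\to0$, the worst-case number of labels that survive at a node has exponent $k-1$ in $1/\varepsilon$ when $q=1$, and $(k-1)/2$ when $q$ is unrestricted. It is proved that the smaller exponent is attained if and only if $q\ge k$. For $q\le k$, networks with $O(1/\varepsilon)$ arcs are constructed on which every such test leaves $\Omega(\varepsilon^{-(k-1)+2\sqrt{(q-1)(k-1)}})$ labels. With an upper bound, this shows that the exponent is $(1-o(1))k$ exactly when $q=o(k)$. For labels that densely fill a simplex, the best exponent is determined for every $k$ and $q$. No complexity hypothesis is used.

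**Keywords:** dominance relation; labeling algorithm; lower bounds; multiobjective shortest path

## 1. INTRODUCTION

In the multiobjective shortest path problem, each arc carries $k\ge2$ nonnegative costs. A labeling algorithm stores at each node the cost vectors, or *labels*, of the paths that may still be useful. There can be exponentially many of them [9], so much depends on the test used to discard labels.

Paixão, Martins, Rosa, and Santos [13] studied the path whose cost vector has the least Euclidean norm. Their Lemma 2 shows that one label is better than another for every completion only if it is better componentwise. Their Theorem 3 obtains a stronger test by restricting the completions with lower and upper bounds. That test still compares a new label with a single stored one.

A natural improvement is to use several stored labels together. Take $(0,10)$, $(10,0)$, and $(8,8)$. The last label beats the first for some completions and the second for others, so no pairwise comparison removes it. Yet it never beats both, because the average of their squared norms is always smaller than its own. A test that uses at most $q$ labels in this way will be said to have *order* $q$.

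Joint dominance by several labels is used in resource-constrained path problems [11], and dominance rules for nonadditive objectives are studied in [15]. When an error $\varepsilon$ is accepted, pairwise comparisons lead to approximate Pareto sets, whose size has exponent $k-1$ in $1/\varepsilon$ [14, 16]. Unrestricted convex combinations lead to the exponent $(k-1)/2$ of convex approximation [5, 8] (see also [7]). Combinations of few points are considered in [3], but their number there grows as $\varepsilon$ decreases. For a fixed order $q\ge2$, we know of no earlier lower bound beyond the packing exponent $(k-1)/2$. Recent work on paths with vector costs concerns approximation ratios for unbounded $k$ [6, 12] and near-linear running time for fixed $k$ [1].

In this paper, we ask how much a test of order $q$ can gain. Let $\theta(k,q)$ be the worst-case exponent of the number of labels it must leave at a node. For $1\le q\le k$, we prove that

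$$\max\left\{k-1-2\sqrt{(q-1)(k-1)},\ \sigma(k,q)\right\}\le\theta(k,q)\le k-1-\frac{q-1}{2},$$

where

$$\sigma(k,q)=\frac{k-1}{2}\left(1-\binom{k-1}{q}\Big/\binom{2k-2}{q}\right)^{-1}.$$

We also prove that $\theta(k,2)\ge k-6\log_2k$.

The value $\sigma(k,q)$ is the exact exponent for labels that densely fill a simplex. On that natural example, an order of $\lceil\log_2k\rceil$ already gives almost the whole square-root saving. Our main construction shows that the worst case is very different: no order $q=o(k)$ reduces the exponent by a constant factor. The construction adapts Behrend's use of digits and sums of squares [2], with one criterion for each scale of distances.

The worst-case lower bounds remain valid if the test knows the optimal value and the convex hull of the true completions. They concern algorithms that discard labels by dominance tests, and are not time bounds for arbitrary algorithms.

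## 2. DOMINANCE TESTS AND RELATED NOTIONS

We consider a directed network with initial node $s$, terminal node $t$, and arc costs in $(\mathbb R_0^+)^k$. A label of a node $v$ is the cost of a path from $s$ to $v$. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\mathbf e_1,\dots,\mathbf e_k$ are the unit vectors. A *branch* is a path of two arcs through a node of its own, the second arc having zero cost.

We write $d=k-1$ and assume that $0\le\varepsilon\le1/5$. Asymptotic statements refer to all sufficiently small $\varepsilon>0$, with constants that depend only on $k$.

**Definition 1.** *A finite set $T\subset(\mathbb R_0^+)^k$ $\varepsilon$-dominates $\mathbf b\in(\mathbb R_0^+)^k$ if*

$$\min_{\mathbf a\in T}\|\mathbf a+\mathbf c\|\le(1+\varepsilon)\|\mathbf b+\mathbf c\| \tag{1}$$

*for every $\mathbf c\ge0$.*

**Definition 2.** *A finite set $A\subset(\mathbb R_0^+)^k$ is $(\varepsilon,q)$-nondominated if none of its elements is $\varepsilon$-dominated by at most $q$ of the others. A subset $S\subseteq A$ is an $(\varepsilon,q)$-cover of $A$ if every element of $A$ is $\varepsilon$-dominated by at most $q$ elements of $S$.*

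Let $N_{k,q}(\varepsilon)$ be the largest size of an $(\varepsilon,q)$-nondominated set, and let

$$\theta(k,q)=\limsup_{\varepsilon\to0}\frac{\log N_{k,q}(\varepsilon)}{\log(1/\varepsilon)}.$$

Note that an $(\varepsilon,q)$-nondominated set has no $(\varepsilon,q)$-cover other than itself.

The tests of [13] also use information about the rest of the network. The next definition allows for this.

**Definition 3.** *Let $\alpha$ be the minimum norm of a path from $s$ to $t$, and let $\mathcal H(v)$ be the convex hull of the costs of the paths from $v$ to $t$. A test of order $q$ and tolerance $\varepsilon$ is any rule that discards a label $\mathbf b$ of $v$ only if some set $T$ of at most $q$ other labels of $v$ satisfies (1) for all $\mathbf c\in\mathcal H(v)$ with $(1+\varepsilon)\|\mathbf b+\mathbf c\|<\alpha$.*

The set $T$ may be empty when there is no such $\mathbf c$. Thus, the dominance test, the bounding test, and the optimality condition of [13] all have order 1 and tolerance 0. By a labeling algorithm, we mean one that extends every label it does not discard along all outgoing arcs.

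### 2.1. Exact Dominance

The usual lifting of points to a paraboloid extends Lemma 2 of [13] to sets of labels. The result holds in every dimension $k\ge1$.

**Theorem 1.** *A finite set $T$ 0-dominates $\mathbf b$ if and only if there are weights $\lambda_{\mathbf a}\ge0$, $\mathbf a\in T$, with sum 1, such that $\sum\lambda_{\mathbf a}\mathbf a\le\mathbf b$ and $\sum\lambda_{\mathbf a}\|\mathbf a\|^2\le\|\mathbf b\|^2$. In this case, at most $k$ elements of $T$ already 0-dominate $\mathbf b$.*

**Proof.** By expanding the squares, $T$ 0-dominates $\mathbf b$ if and only if

$$\sup_{\mathbf c\ge0}\ \min_{\mathbf a\in T}\left\{\|\mathbf a\|^2+2\langle\mathbf a-\mathbf b,\mathbf c\rangle\right\}\le\|\mathbf b\|^2.$$

By linear programming duality, the left side is equal to

$$\min\left\{\sum\lambda_{\mathbf a}\|\mathbf a\|^2:\ \sum\lambda_{\mathbf a}\mathbf a+\mathbf z=\mathbf b,\ \sum\lambda_{\mathbf a}=1,\ \lambda\ge0,\ \mathbf z\ge0\right\}.$$

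This proves the equivalence.

A basic optimal solution has at most $k+1$ positive variables. If $k+1$ weights were positive, then $\mathbf z=0$ and the value would be $\|\mathbf b\|^2+\sum\lambda_{\mathbf a}\|\mathbf a-\mathbf b\|^2>\|\mathbf b\|^2$. So, when $T$ 0-dominates $\mathbf b$, at most $k$ weights are positive. ■

### 2.2. Labels with Equal Sum

All our examples lie in the $d$-dimensional simplex $\Delta=\{\mathbf a\ge0:\sum_la_l=1\}$, where dominance has a simple description.

**Definition 4.** *A point $\mathbf b$ is an $\eta$-mean of a finite set $T$ if there are weights $\lambda_{\mathbf a}\ge0$, $\mathbf a\in T$, with sum 1, such that*

$$\Big\|\sum\lambda_{\mathbf a}(\mathbf a-\mathbf b)\Big\|\le\eta\qquad\text{and}\qquad\sum\lambda_{\mathbf a}\|\mathbf a-\mathbf b\|^2\le\eta.$$

*A set is $(\eta,q)$-free if none of its points is an $\eta$-mean of at most $q$ of the others.*

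For $\mathbf b\in\Delta$, let

$$\mathcal C(\mathbf b)=\{4\cdot\mathbf 1+\mathbf u-\mathbf b:\ \mathbf u\perp\mathbf 1,\ \|\mathbf u\|\le1\}.$$

Every $\mathbf c\in\mathcal C(\mathbf b)$ lies in $(4k-1)\Delta$ and satisfies $\|\mathbf b+\mathbf c\|^2\le16k+1$.

**Lemma 1.** *Let $\mathbf b\in\Delta$ and let $T\subset\Delta$ be finite.*

*(a) If $\mathbf b$ is an $\varepsilon/(2k)$-mean of $T$, then $T$ $\varepsilon$-dominates $\mathbf b$.*

*(b) If (1) holds for all $\mathbf c\in\mathcal C(\mathbf b)$, then $\mathbf b$ is a $40k\varepsilon$-mean of $T$.*

**Proof.** For (a), put $\eta=\varepsilon/(2k)$ and $w=\|\mathbf b+\mathbf c\|\ge1/\sqrt k$. Then,

$$\sum\lambda_{\mathbf a}\|\mathbf a+\mathbf c\|^2\le w^2+2\eta w+\eta\le(1+3k\eta)w^2\le(1+\varepsilon)^2w^2.$$

For (b), we square (1) and use $\mathbf a-\mathbf b\perp\mathbf 1$. For every $\mathbf u\perp\mathbf 1$ with $\|\mathbf u\|\le1$, this gives

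$$\min_{\mathbf a\in T}\left\{\|\mathbf a-\mathbf b\|^2+2\langle\mathbf a-\mathbf b,\mathbf u\rangle\right\}\le(2\varepsilon+\varepsilon^2)(16k+1)\le40k\varepsilon.$$

By the minimax theorem, one convex combination of these affine functions of $\mathbf u$ obeys the same bound for all such $\mathbf u$. Maximizing over $\mathbf u$, we obtain

$$\sum\lambda_{\mathbf a}\|\mathbf a-\mathbf b\|^2+2\Big\|\sum\lambda_{\mathbf a}(\mathbf a-\mathbf b)\Big\|\le40k\varepsilon.\qquad■$$

Hence, a finite $(40k\varepsilon,q)$-free subset of $\Delta$ is $(\varepsilon,q)$-nondominated. For $\varepsilon=0$, every finite subset of $\Delta$ qualifies, which is why a positive tolerance is needed to bound the number of labels. Free sets also resist the stronger tests of Definition 3.

**Lemma 2.** *Suppose that the paths from $s$ to a node $v$ have distinct costs, forming a $(40k\varepsilon,q)$-free subset of $\Delta$. Join $v$ to a new terminal node $t$ by $k$ branches with costs $(4k-1)\mathbf e_l$, $l=1,\dots,k$. Then, a labeling algorithm with tests of order $q$ and tolerance $\varepsilon$ keeps every label of $v$.*

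**Proof.** We have $\mathcal H(v)=(4k-1)\Delta$ and $\alpha\ge4k-1>(1+\varepsilon)\sqrt{16k+1}$. Let $v'$ be a node with a path to $v$, possibly $v'=v$, and let $\mathbf w$ be the cost of that path. Suppose that a label $\mathbf b$ of $v'$ is discarded by means of a set $T$.

Every completion in $\mathbf w+\mathcal C(\mathbf b+\mathbf w)$ belongs to $\mathcal H(v')$ and meets the bound in Definition 3. So, $T$ is nonempty and, by Lemma 1(b), $\mathbf b+\mathbf w$ is a $40k\varepsilon$-mean of $T+\mathbf w$. These are distinct labels of $v$, a contradiction. ■

Any finite subset of $\Delta$ can be made the set of labels of $v$ by using one branch per label. In the next section, the main example is obtained with far fewer arcs.

## 3. LOWER BOUNDS

In this section, we give three constructions. The first is effective when $q$ is small compared with $k$, and the second sharpens it for $q=2$ and large $k$. The third beats the exponent $(k-1)/2$ for every $q<k$.

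### 3.1. Tests of Small Order

The norm supplies one strictly convex function, which detects labels that are far apart. We spend a few criteria on further convex functions, one for each smaller scale. A label at a coarse scale can disturb the finer functions, but $q$ labels can occupy only $q$ scales.

**Theorem 2.** *Let $1\le q\le k$ and $1\le L\le k-1$ be integers. There is an acyclic network with $O(1/\varepsilon)$ arcs in which one node has*

$$\Omega\left(\varepsilon^{-L(k-L)/(L+q-1)}\right)$$

*labels. These labels form an $(\varepsilon,q)$-nondominated set, and every labeling algorithm with tests of order $q$ and tolerance $\varepsilon$ keeps all of them.*

**Proof.** Put $D=k-L$ and $\eta=160k^3\varepsilon$. Let $B$ be the largest even integer such that

$$2(4kB)^{q-1}\eta<B^{-L}. \tag{2}$$

Then, $B=\Theta(\varepsilon^{-1/(L+q-1)})$. Let $X$ be the set of numbers $x=\sum_{i=1}^L\xi_iB^{-i}$ with digits $\xi_i\in\{0,2,\dots,B-2\}$. For $0\le j<L$, define the tail

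$$\tau_j(x)=\sum_{i>j}\xi_iB^{-i}\in[0,B^{-j}).$$

Since the digits are even, two elements of $X$ that first differ in digit $j+1$ are at least $B^{-j-1}$ apart.

The network has nodes $s=v_0,v_1,\dots,v_D$. For each $l\in\{1,\dots,D\}$ and $x\in X$, it has a branch from $v_{l-1}$ to $v_l$ with cost

$$\frac1{2D}\Big(x\,\mathbf e_l+\sum_{j=1}^{L-1}B^j\tau_j(x)^2\,\mathbf e_{D+j}+z(x)\,\mathbf e_k\Big).$$

Here, $z(x)$ makes the components in parentheses add up to 2. It is nonnegative because $x<1$ and $\sum_{j\ge1}B^{-j}\le1$. We join $v_D$ to $t$ as in Lemma 2. The number of arcs is $O(B^L)=O(1/\varepsilon)$.

The paths from $s$ to $v_D$ correspond to the $(B/2)^{LD}$ vectors $\mathbf x\in X^D$, and their labels are distinct points of $\Delta$. Apart from the factor $1/(2D)$, the first $k-1$ components of the label of $\mathbf x$ are

$$(\mathbf x,\ g_1(\mathbf x),\dots,g_{L-1}(\mathbf x)),\qquad g_j(\mathbf x)=B^j\|\tau_j(\mathbf x)\|^2,$$

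where $\tau_j$ acts on each component. By Lemmas 1 and 2, it is enough to show that these labels are $(40k\varepsilon,q)$-free.

Assume that the label of $\mathbf x$ is a $40k\varepsilon$-mean of those of $\mathbf x+\mathbf y_1,\dots,\mathbf x+\mathbf y_p$, where $p\le q$ and all $\mathbf y_i\ne0$. Since $(2D)^2\,40k\varepsilon\le\eta$, the weights satisfy

$$\Big\|\sum_i\lambda_i\mathbf y_i\Big\|\le\eta,\qquad\sum_i\lambda_i\|\mathbf y_i\|^2\le\eta,\qquad\sum_i\lambda_i\big(g_j(\mathbf x+\mathbf y_i)-g_j(\mathbf x)\big)\le\eta \tag{3}$$

for $1\le j<L$.

Define the *depth* of $i$ as the number of leading digits on which $\mathbf x+\mathbf y_i$ and $\mathbf x$ agree in all components. If the depth is $j$, then $j<L$ and $\|\mathbf y_i\|\ge B^{-j-1}$. For $0\le j<L$, with $g_0(\mathbf x)=\|\mathbf x\|^2$, let

$$E_{j,i}=g_j(\mathbf x+\mathbf y_i)-g_j(\mathbf x)-2B^j\langle\tau_j(\mathbf x),\mathbf y_i\rangle.$$

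We have $E_{0,i}=\|\mathbf y_i\|^2$ and $B^j\|\tau_j(\mathbf x)\|\le\sqrt k$. So, (3) implies that

$$\sum_i\lambda_iE_{j,i}\le3k\eta,\qquad0\le j<L. \tag{4}$$

There are two cases for each term.

- If $i$ has depth at least $j$, then $\tau_j(\mathbf x+\mathbf y_i)=\tau_j(\mathbf x)+\mathbf y_i$, and so $E_{j,i}=B^j\|\mathbf y_i\|^2\ge0$. If the depth is exactly $j$, this is at least $\|\mathbf y_i\|/B$.
- If $i$ has depth less than $j$, then $g_j(\mathbf x)\le kB^{-j}\le k\|\mathbf y_i\|$, and so $E_{j,i}\ge-3k\|\mathbf y_i\|$.

Let $m_j$ be the sum of $\lambda_i\|\mathbf y_i\|$ over the indices of depth $j$, and let $M_j=\eta+m_0+\dots+m_{j-1}$. The two cases and (4) give $m_j\le3kBM_j$. Therefore, $M_{j+1}\le4kBM_j$ if depth $j$ occurs, and $M_{j+1}=M_j$ if it does not.

If at most $q-1$ depths occur, then $M_L\le(4kB)^{q-1}\eta$. Otherwise, $q$ depths occur, each for one index. For the largest of them, the first inequality in (3) gives $m_j\le M_j$. In both situations,

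$$M_L\le2(4kB)^{q-1}\eta.$$

However, $M_L\ge\sum_i\lambda_i\|\mathbf y_i\|\ge B^{-L}$, which contradicts (2). ■

**Corollary 1.** *For $1\le q\le k$, $\ \theta(k,q)\ge k-1-2\sqrt{(q-1)(k-1)}$.*

**Proof.** Put $z=\sqrt{(q-1)(k-1)}$ and $L=\max\{1,\lceil z\rceil\}\le k-1$. Then,

$$k-1-\frac{L(k-L)}{L+q-1}=\frac{z^2+L(L-1)}{L+q-1}\le\frac{z^2}{L}+L-1\le2z.\qquad■$$

### 3.2. Tests of Order Two

With only two labels, each convex function needs to be controlled at just two scales. This can be arranged by choosing the largest class of a coloring, as in [2].

**Theorem 3.** *There is a $(40k\varepsilon,2)$-free subset of $\Delta$ with $\Omega(\varepsilon^{-(k-6\log_2k)})$ points. Hence, $\theta(k,2)\ge k-6\log_2k$.*

**Proof.** The statement is trivial for $k\le8$, so let $I=\lfloor\log_2d\rfloor\ge3$. A $d$-dimensional cube of diameter 1 can be mapped into $\Delta$ by a similarity whose ratio depends only on $k$. It is then enough to find a large $(\eta,2)$-free subset of that cube, for a suitable $\eta=\Theta(\varepsilon)$.

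For $3\le i\le I$, put $B_i=\eta^{-1/2^i}$. The intervals $[\eta B_i^2,\eta B_i^4]$ cover $[\eta B_I^2,\sqrt\eta]$. We start from a grid of spacing $\eta B_I^2$ in the cube. Since $2d/2^I<4$, it has $\Omega(\eta^{-(d-4)})$ points.

Fix $i$, write $B=B_i$, and let $0\le j<2^i$. Divide $\mathbb R^d$ into cubic cells of side $B^{-j}$. Let $\mathbf o(\mathbf x)$ be the lowest corner of the cell of $\mathbf x$, and let

$$F(\mathbf x)=B^j\|\mathbf x-\mathbf o(\mathbf x)\|^2\in[0,dB^{-j}].$$

Inside a cell, the gradient of $F$ has norm at most $2\sqrt d$. For each grid point, we record:

1. the parities of the $d$ indices of its cell;
2. the integer $\lfloor2B^{j+2}F(\mathbf x)\rfloor$;
3. the residue of $\lfloor F(\mathbf x)/\eta\rfloor$ modulo $\lceil2\sqrt dB^4\rceil+1$.

This record takes $O(B^6)$ values. The color of a point is the list of its records for all pairs $(i,j)$, so there are $O(\eta^{-6(I-2)})$ colors. Some color class has $\Omega(\eta^{-(d+8-6I)})$ points, and $d+8-6I\ge k-6\log_2k$. We show that this class is $(\eta,2)$-free.

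Suppose that $\mathbf b$ is an $\eta$-mean of other points $\mathbf a_1,\mathbf a_2$ of the class, possibly equal, with weights $\lambda_1,\lambda_2$. Let their distances from $\mathbf b$ be $h\le H$. Then, $\eta B_I^2\le h\le\sqrt\eta$. Choose $i$, and then $j$, such that, with $B=B_i$,

$$\eta B^2\le h\le\eta B^4,\qquad B^{-j-1}<H\le B^{-j}.$$

Since $\eta<H\le1$, we have $0\le j<2^i$.

By record 1, the three points lie in one cell. By record 2,

$$F(\mathbf a_2)-F(\mathbf b)\le B^{-j-2}/2\le B^jH^2/2.$$

Also, $|F(\mathbf a_1)-F(\mathbf b)|\le2\sqrt d\,\eta B^4$, so record 3 forces $|F(\mathbf a_1)-F(\mathbf b)|<\eta$. Expanding the quadratic $F$ around $\mathbf b$, we get

$$\lambda_2B^jH^2\le\sum_{l=1}^2\lambda_l\big(F(\mathbf a_l)-F(\mathbf b)\big)+2\sqrt d\,\eta\le\tfrac12\lambda_2B^jH^2+3\sqrt d\,\eta.$$

As $B^jH>1/B$, it follows that $\lambda_2H\le6\sqrt d\,\eta B$. Finally, $\lambda_1h\le\eta+\lambda_2H$, and so

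$$h\le\eta+2\lambda_2H\le13\sqrt d\,\eta B.$$

For small $\eta$, this contradicts $h\ge\eta B^2$. ■

### 3.3. Tests of Any Order Less Than $k$

Write $\sigma=\sigma(k,q)$. Note that $\sigma>d/2$ for $q<k$ and $\sigma=d/2$ for $q\ge k$. For $q\le d$ and $0\le j\le q$, define

$$\gamma_j=\binom{2d}{j}\Big/\binom dj,\qquad x_j=\frac{\gamma_j-1}{2(\gamma_q-1)},\qquad\rho_j=\eta^{1/2+x_j},\qquad R_j=\eta^{1/2-x_j}.$$

Thus, $\rho_j$ decreases from $\sqrt\eta$ to $\eta$, while $R_j=\eta/\rho_j$ increases from $\sqrt\eta$ to 1. A point at distance $R_j$ can move an $\eta$-mean by at most $\rho_j$. From $(d-j)(\gamma_{j+1}-\gamma_j)=d\gamma_j$, one obtains

$$R_j^d\,(\rho_{j+1}/\rho_j)^{d-j}=\eta^\sigma,\qquad0\le j<q. \tag{5}$$

**Lemma 3.** *There is $\kappa>0$, depending only on $k$, such that the following holds for small $\eta$. If $S\subset\Delta$ and $|S|\le\kappa\eta^{-\sigma}$, then the $\eta$-means of at most $q$ points of $S$ occupy at most half of the volume of $\Delta$.*

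**Proof.** Every such mean is within $\sqrt\eta$ of $S$, which settles the case $q\ge k$. Let $q\le d$.

Divide the hyperplane of $\Delta$ into cubes $Q$ of diameter $\sqrt\eta$. Put $r_Q(\mathbf a)=\sqrt\eta+\operatorname{dist}(\mathbf a,Q)$ and

$$W_i(Q)=\sum_{\mathbf a\in S,\ \operatorname{dist}(\mathbf a,Q)\le R_i}\frac{\eta}{r_Q(\mathbf a)},\qquad0\le i<q.$$

All points of $Q$ are within $r_Q(\mathbf a)$ of $\mathbf a$. Therefore,

$$\sum_Q\operatorname{vol}(Q)W_i(Q)\le|S|\int_{\|\mathbf y\|\le2R_i}\min\Big\{\sqrt\eta,\frac\eta{\|\mathbf y\|}\Big\}\,d\mathbf y=O(|S|\rho_iR_i^d).$$

(For $d=1$, only $i=0$ occurs.) By Markov's inequality, we may omit cubes of total volume at most $\operatorname{vol}(\Delta)/4$ so that all the others satisfy

$$W_i(Q)=O(|S|\rho_iR_i^d),\qquad0\le i<q. \tag{6}$$

Let $Q$ be a remaining cube, and let $\mathbf b\in Q$ be an $\eta$-mean of $\mathbf a_0,\dots,\mathbf a_{q-1}\in S$. Repetitions are allowed, and the points are listed by nondecreasing distance from $\mathbf b$. Then, $\|\mathbf a_0-\mathbf b\|\le R_0$. Let $j\ge1$ be the first index with $\|\mathbf a_j-\mathbf b\|>R_j$, or $j=q$ if there is none. For small $\eta$,

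$$\sum_{i\ge j}\lambda_i\|\mathbf a_i-\mathbf b\|\le\eta/R_j=\rho_j,\qquad\sum_{i\ge j}\lambda_i\le\eta/R_j^2\le1/2.$$

Rescale the first $j$ weights to weights $\lambda_i'\le2\lambda_i$ with sum 1. Then, $\mathbf b$ is within $4\rho_j$ of

$$\mathbf a_0+\sum_{i=1}^{j-1}\lambda_i'(\mathbf a_i-\mathbf a_0).$$

Moreover,

$$\lambda_i'\|\mathbf a_i-\mathbf a_0\|\le4\lambda_i\|\mathbf a_i-\mathbf b\|\le4\min\Big\{\sqrt\eta,\frac{\eta}{\|\mathbf a_i-\mathbf b\|}\Big\}\le\frac{8\eta}{r_Q(\mathbf a_i)}.$$

So, the $i$-th term of the sum lies on a segment of length at most $8\eta/r_Q(\mathbf a_i)$, determined by $Q$, $\mathbf a_0$, and $\mathbf a_i$. Since $\eta/r_Q(\mathbf a_i)\ge\rho_j/2$, this segment is covered by $O(\eta/(r_Q(\mathbf a_i)\rho_j))$ balls of radius $\rho_j$.

There are at most $2W_0(Q)/\rho_0$ choices for $\mathbf a_0$. Adding over all choices of $\mathbf a_0,\dots,\mathbf a_{j-1}$, the points of $Q$ with index $j$ have volume

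$$O\Big(\rho_j^d\,\frac{W_0(Q)}{\rho_0}\prod_{i=1}^{j-1}\frac{W_i(Q)}{\rho_j}\Big).$$

Now, divide by $\operatorname{vol}(Q)=\Theta(\rho_0^d)$ and apply (6) and (5). These points fill a fraction

$$O\Big(|S|^j\prod_{i=0}^{j-1}R_i^d(\rho_{i+1}/\rho_i)^{d-i}\Big)=O\big((|S|\eta^\sigma)^j\big)=O(\kappa^j)$$

of $Q$. For $\kappa$ small enough, their total volume, over all $j$ and all remaining cubes that meet $\Delta$, is at most $\operatorname{vol}(\Delta)/4$. ■

**Theorem 4.** *For every $q\ge1$, there is a $(40k\varepsilon,q)$-free subset of $\Delta$ with $\Omega(\varepsilon^{-\sigma(k,q)})$ points. Hence, $\theta(k,q)\ge\sigma(k,q)$.*

**Proof.** Put $\eta=40k\varepsilon$ and draw $\lfloor\kappa\eta^{-\sigma}\rfloor$ independent uniform points of $\Delta$. By Lemma 3, each of them is an $\eta$-mean of at most $q$ others with probability at most $1/2$. So, in some outcome, at least half of the points are not such means. They form the required set. ■

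## 4. UPPER BOUNDS

We now show what a test of order $q$ can achieve when the labels of one node are reduced once.

### 4.1. Arbitrary Sets of Labels

The following lemma adapts the nearest-point construction of Dudley [8] and of Bronshteyn and Ivanov [5].

**Lemma 4.** *Let $1\le q\le k$ and $0<\eta\le1$. Let $A\subset[0,1]^q$ be finite and nonempty, with $\|\mathbf a\|\ge1/2$ for all $\mathbf a\in A$. There is $S\subseteq A$ with $|S|=O(\eta^{-(q-1)/2})$ such that, for every $\mathbf c\ge0$,*

$$\min_{\mathbf a\in S}\|\mathbf a+\mathbf c\|\le\min_{\mathbf a\in A}\|\mathbf a+\mathbf c\|+\eta.$$

**Proof.** For each $\mathbf c\ge0$, choose $\mathbf b\in A$ minimizing $\ell=\|\mathbf b+\mathbf c\|$, and note that $\ell\ge1/2$. Put $\mathbf u=(\mathbf b+\mathbf c)/\ell$ and $\mathbf z=\mathbf b-\mathbf u/4$. By the triangle inequality, $\mathbf z$ is at distance exactly $1/4$ from $A$. Let $Z$ be the bounded set of all these points $\mathbf z$. For any $\mathbf z'\in Z$, the inequality $\|\mathbf z'-\mathbf b\|\ge1/4$ reads

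$$\langle\mathbf z'-\mathbf z,\mathbf u\rangle\le2\|\mathbf z'-\mathbf z\|^2. \tag{7}$$

Take a maximal subset $Z_0\subseteq Z$ with mutual distances at least $r=\sqrt\eta/2$. For each point of $Z_0$, put in $S$ a nearest point of $A$.

Given $\mathbf c$, choose $\mathbf z'\in Z_0$ within $r$ of $\mathbf z$. Since $\mathbf z+\mathbf c=(\ell-1/4)\mathbf u$, inequality (7) gives

$$\|\mathbf z'+\mathbf c\|\le\ell-\tfrac14+\langle\mathbf z'-\mathbf z,\mathbf u\rangle+\frac{r^2}{2(\ell-1/4)}\le\ell-\tfrac14+4r^2.$$

So, the point $\mathbf a\in S$ chosen for $\mathbf z'$ satisfies $\|\mathbf a+\mathbf c\|\le\ell+\eta$.

To count $Z_0$, split $Z$ into $O(1)$ parts of diameter at most $1/(4\sqrt q)$. For $\mathbf z,\mathbf z'$ in one part, write $\mathbf z'-\mathbf z=\beta\mathbf 1+\mathbf w$ with $\mathbf w\perp\mathbf 1$. Exchanging the two points if necessary, we have $\beta\ge0$. Since $\langle\mathbf 1,\mathbf u\rangle\ge1$, (7) gives $\beta\le\|\mathbf w\|+2\|\mathbf z'-\mathbf z\|^2$. Hence,

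$$\|\mathbf z'-\mathbf z\|\le\sqrt q\,\beta+\|\mathbf w\|\le(\sqrt q+1)\|\mathbf w\|+\tfrac12\|\mathbf z'-\mathbf z\|.$$

The points of $Z_0$ in one part thus project to points at mutual distance $\Omega(r)$ in a bounded set of dimension $q-1$. There are $O(r^{-(q-1)})$ of them. ■

**Theorem 5.** *For $1\le q\le k$, every finite set $A\subset(\mathbb R_0^+)^k$ has an $(\varepsilon,q)$-cover with $O(\varepsilon^{-(k-1)+(q-1)/2}\log(1/\varepsilon))$ elements.*

**Proof.** Keep a label of least norm. If it is zero, it dominates all the others. Otherwise, scale its norm to 1. It then $\varepsilon$-dominates every label of norm at least $1/\varepsilon$.

Group the remaining labels by the index and the binary order of magnitude of their largest component. There are $O(\log(1/\varepsilon))$ groups. After scaling and renumbering the criteria, a group lies in $[0,1]^k$ and has first component at least $1/2$.

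Put $\eta=\varepsilon/(2\sqrt k)$. Split the group into $O(\eta^{-(k-q)})$ classes, within which each of the last $k-q$ components varies by at most $\eta$. Apply Lemma 4 to the projection of a class on the first $q$ components, and keep one label for each selected point.

Let $\mathbf b$ be in the class, with projection $\mathbf b'$. Since $\|\mathbf w\|+\eta\le\|\mathbf w+\eta\mathbf 1\|$ for $\mathbf w\ge0$, the selected points 0-dominate $\mathbf b'+\eta\mathbf 1$ in $\mathbb R^q$. By Theorem 1, at most $q$ of them do so. The corresponding labels exceed $\mathbf b$ by at most $\eta$ in each of the other components, so they 0-dominate $\mathbf b+\eta\mathbf 1$ in $\mathbb R^k$. Finally,

$$\|\mathbf b+\eta\mathbf 1+\mathbf c\|\le\|\mathbf b+\mathbf c\|+\varepsilon/2\le(1+\varepsilon)\|\mathbf b+\mathbf c\|.$$

Each group contributes $O(\eta^{-(k-q)-(q-1)/2})$ labels, which gives the stated bound. ■

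**Corollary 2.** *(a) $\theta(k,1)=k-1$.*

*(b) $\theta(k,q)=(k-1)/2$ if $q\ge k$, and $\theta(k,q)>(k-1)/2$ if $q<k$.*

*(c) If $q=q(k)$ and $k\to\infty$, then $\theta(k,q)/k\to1$ if and only if $q/k\to0$.*

**Proof.** Since $\theta$ is nonincreasing in $q$, Theorem 5 gives $\theta(k,q)\le k-1-(\min\{q,k\}-1)/2$. Together with Theorem 4, this proves (a) and (b). Together with Corollary 1, it proves (c). ■

### 4.2. Labels That Fill a Simplex

Consider $h$ stages in series, each with $k$ branches of costs $\mathbf e_1/h,\dots,\mathbf e_k/h$. Every point of $\Delta$ is within $\sqrt k/h$ of a label of the last node. For sets of this kind, the exponent of Lemma 3 is exact.

**Theorem 6.** *Let $1\le q\le k$. Let $A\subset\Delta$ be finite, with every point of $\Delta$ within $\varepsilon/(8k)$ of $A$. Then, the smallest $(\varepsilon,q)$-cover of $A$ has $\Omega(\varepsilon^{-\sigma(k,q)})$ and $O(\varepsilon^{-\sigma(k,q)}\log(1/\varepsilon))$ elements.*

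**Proof.** First, note that moving $\mathbf b$, or the points of $T$, by at most $\eta\le1$ turns an $\eta$-mean into a $4\eta$-mean. If $S$ is a cover, Lemma 1(b) then shows that every point of $\Delta$ is a $160k\varepsilon$-mean of at most $q$ points of $S$. Lemma 3 gives the lower bound.

For the upper bound, we construct $S_0\subset\mathbb R^d$, with $O(\eta^{-\sigma}\log(1/\eta))$ points, such that every $\mathbf u\in[0,\pi/2]^d$ is an $O(\eta)$-mean of at most $q$ of them. For $q=k$, a grid of spacing $\sqrt\eta$ works, by Carathéodory's theorem. So, let $q\le d$.

We use the net theorem [4, 10] in the following form. Given a cube in $\mathbb R^d$ and a small $\nu>0$, there are $O(\nu^{-1}\log(1/\nu))$ points that meet every rectangular box, of any orientation, that lies in the cube and has volume at least $\nu$. The theorem applies because these boxes have bounded Vapnik–Chervonenkis dimension. Let $S_0$ be such a set, for $\nu=\eta^\sigma$ and a sufficiently large fixed cube.

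Given $\mathbf u$, we choose $\mathbf y_0,\dots,\mathbf y_{q-1}\in S_0-\mathbf u$ and mutually orthogonal vectors $\mathbf p_1,\dots,\mathbf p_q$ with norms in $[1,2\sqrt d]$. Suppose that $\mathbf p_1,\dots,\mathbf p_j$ are known, where $0\le j<q$, and consider the vectors

$$\mathbf y_j=R_j\Big(\sum_{i=1}^j\beta_{j,i}\mathbf p_i-\frac{\rho_{j+1}}{\rho_j}\mathbf p_{j+1}\Big).$$

Here, each $\beta_{j,i}$ ranges over $[1,2]$. The vector $\mathbf p_{j+1}$ ranges over $[1,2]^{d-j}$, in an orthonormal basis of the orthogonal complement of $\mathbf p_1,\dots,\mathbf p_j$. By (5), these vectors $\mathbf y_j$ form a box of volume at least $\eta^\sigma$, and their norms are $O(R_j)=O(1)$. So, one of them lies in $S_0-\mathbf u$. This choice fixes $\mathbf y_j$ and $\mathbf p_{j+1}$.

Put $\mu_0=1$ and consider the equations

$$\beta_{i,i}\mu_i-\mu_{i-1}+\sum_{j=i+1}^{q-1}\frac{\rho_j}{\rho_i}\beta_{j,i}\mu_j=0,\qquad1\le i\le q-1.$$

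Without the last sum, this system has a uniformly bounded inverse and a solution with $2^{-i}\le\mu_i\le1$. The ratios $\rho_j/\rho_i$, $j>i$, tend to zero with $\eta$. Hence, for small $\eta$, the full system has a solution with $0<\mu_i\le2$.

With $\lambda_j=\mu_j\rho_j/R_j$, the coefficients of $\mathbf p_1,\dots,\mathbf p_{q-1}$ cancel, and

$$\sum_j\lambda_j\mathbf y_j=-\mu_{q-1}\,\eta\,\mathbf p_q,\qquad\sum_j\lambda_j\|\mathbf y_j\|^2=O\Big(\sum_j\rho_jR_j\Big)=O(\eta).$$

Since $\lambda_0=1$, normalizing the weights preserves both bounds. So, $S_0$ has the required property.

Now, define $\Phi:\mathbb R^d\to\Delta$ by

$$\Phi_l(\mathbf u)=\cos^2u_l\prod_{i<l}\sin^2u_i\quad(l\le d),\qquad\Phi_k(\mathbf u)=\prod_{i\le d}\sin^2u_i.$$

This function maps $[0,\pi/2]^d$ onto $\Delta$ and has bounded first and second derivatives. By Taylor's formula, it sends $O(\eta)$-means to $O(\eta)$-means. For a suitable $\eta=\Theta(\varepsilon)$, every point of $\Delta$ is therefore an $\varepsilon/(8k)$-mean of at most $q$ points of $\Phi(S_0)$. Replace each point of $\Phi(S_0)$ by a nearest point of $A$. By the first remark and Lemma 1(a), the result is a cover. ■

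Since $\binom dq/\binom{2d}q\le2^{-q}$, the exponent in Theorem 6 is at most $k/2$ as soon as $2^q\ge k$.

## 5. EXAMPLE

To illustrate the construction of Theorem 2, take $k=3$, $L=2$, and $B=6$. After multiplication by 108, the nine labels of $v_1$ are

$$\begin{matrix}(0,0,108)&(3,1,104)&(6,4,98)\\(18,0,90)&(21,1,86)&(24,4,80)\\(36,0,72)&(39,1,68)&(42,4,62).\end{matrix}$$

Each row corresponds to one value of the first digit and lies on a small parabola.

Let $\mathbf b=(21,1,86)$. The average of the other two labels in its row is $(21,2,85)$, which misses $\mathbf b$ because of the second criterion. A label from another row can repair this: the weights $2/3$, $1/4$, and $1/12$ on $(18,0,90)$, $(24,4,80)$, and $(36,0,72)$ give exactly $\mathbf b$. The proof of Theorem 2 bounds the effect of each repair of this kind by a factor $O(B)$, and each one uses up a label.

Table 1 compares the exponents. In its last two rows, order 5 gives almost the full saving on the simplex, but much less on the networks of Theorem 2.

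TABLE 1. Exponents of $1/\varepsilon$, rounded down to one decimal place.

| $k$ | $q$ | Unrestricted order | Simplex (Theorems 4, 6) | Theorem 2, best $L$ | Upper bound (Theorem 5) |
|---|---|---|---|---|---|
| 3 | 2 | 1.0 | 1.2 | 1.0 | 1.5 |
| 10 | 2 | 4.5 | 5.8 | 5.3 | 8.5 |
| 100 | 2 | 49.5 | 65.8 | 81.9 | 98.5 |
| 100 | 5 | 49.5 | 51.0 | 67.2 | 97.0 |
| 1000 | 5 | 499.5 | 515.5 | 881.2 | 997.0 |

## 6. CONCLUSIONS

In this work, the pairwise tests of [13] were extended to tests of order $q$, and the possible gain was bounded. With a tolerance $\varepsilon$, comparing several labels at once can reduce the worst-case number of labels at a node to about its square root, but only with order at least $k$. Order two lowers the exponent by $O(\log k)$ at most, and order $q$ by $O(\sqrt{qk})$ at most. Knowledge of the optimal value and of the convex hull of the completions does not remove these limits.

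The results are asymptotic in $\varepsilon$, and the dependence of their constants on $k$ was not optimized. For $1<q<k$, the exact exponent was found for labels that fill a simplex, but not in the worst case. There, the saving $k-1-\theta(k,q)$ lies between $(q-1)/2$ and $2\sqrt{(q-1)(k-1)}$, and its order of growth for $q=o(k)$ remains open.
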